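\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{cite}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Short Proof of Local Stability\\ in Combined Power and Heating Networks\\ with Heat Pumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Heat pumps allow a power grid to draw on the thermal inertia of district heating systems. Qin and Lestas proposed two ways of doing so, with the pump operated as a frequency-dependent load or as a converter-linked load. They proved that solutions starting near an equilibrium with line angles smaller than $\pi/2$ in magnitude converge to an equilibrium. We give a shorter proof that treats both modes, and all electrical and thermal variables, at once. One eigenvector computation shows that the velocity of a solution decays exponentially, and one integration gives convergence. No invariance principle or cascade argument is needed. The setting is that of the original theorem: lossless lines, damped buses, first-order generation dynamics, and connected heating areas that each contain a conventional heat source. Converter-linked pumps in the same area share one ratio of converter gain to coefficient of performance, which is automatic when the area is attached at one bus. We also recover the power sharing properties for connected grids, and extend the proof to smooth generation dynamics whose linearization is stable and satisfies a strict positivity condition.
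\end{abstract}

\section*{Nomenclature}
\subsection{Frequently Used Parameters}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{$Q_{e,j},Q_{h,j}$}]
\item[$M_j,D_j$] Inertia and damping of bus $j$
\item[$B_{ij}$] Susceptance of line $(i,j)$
\item[$q_j$] Mass flow through heat edge $j$
\item[$C_j$] Coefficient of performance of pump $j$
\item[$Q_{e,j},Q_{h,j}$] Electric and heat cost coefficients
\item[$p^L,h^L$] Constant electric and heat loads
\end{IEEEdescription}
\subsection{Frequently Used Variables}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{$Q_{e,j},Q_{h,j}$}]
\item[$\omega,\eta$] Bus frequency deviations and line angles
\item[$T,\bar T$] Temperatures of an area and their average
\item[$p^G,h^G$] Outputs of generators and conventional heat sources
\item[$p^P,h^P$] Electric input and heat output of the pumps
\end{IEEEdescription}

\section{Introduction}

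\subsection{Background and motivation}
A heat pump that adjusts its consumption to support the grid frequency passes the imbalance on to a heating network, where other sources must make it up. The two networks then form one dynamical system, whose stability has to be established for arbitrary topologies.

Qin and Lestas~\cite{QL} control the heat sources by the average temperature of the heating network, and consider two operating modes for the pumps. Their main stability result \cite[Thm.~5]{QL} is local convergence to an equilibrium in either mode. Two features complicate its proof. The natural energy functions are only nonincreasing, and they involve the temperatures only through their average. Moreover, the equilibria of a meshed grid are not isolated when line angles are used as states, so the Jacobian is singular.

\subsection{Literature survey}
The electrical model and its energy function go back to work on primary frequency control such as~\cite{Kasis}. The thermal model is that of Machado, Cucuzzella and Scherpen~\cite{Machado}, and a coupled model was studied by Krishna and Schiffer~\cite{Krishna}.

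The stability theorem was announced in~\cite{QLconf} and proved in~\cite{QL}, which contains the only proof we know. For frequency-dependent pumps that proof has five stages: LaSalle's theorem for the grid; a further argument for convergence to a single equilibrium; a linearization of the grid to obtain an exponential rate; a second Lyapunov function and LaSalle's theorem for the average temperature; and a spectral argument for the individual temperatures. Converter-linked pumps require a third Lyapunov function and a repetition of several of these stages. Later work of Yi and Lestas~\cite{YLconf,YL} uses passivity to analyze different controllers, which include integral action.

The tools we use are classical. Positive real bus dynamics are known to stabilize linearized lossless grids of any topology; see Paganini and Mallada~\cite{Paganini}, and Pates and Mallada~\cite{Pates} for more general criteria. Using the norm of the velocity as a Lyapunov function is Krasovskii's method; see Markus and Yamabe~\cite{Markus}. Bhat and Bernstein~\cite{Bhat} deduce convergence to nonisolated equilibria from finite arc length. The last step of our proof is an elementary case of the generalized principle of linearized stability~\cite{Pruss}, and we prove it directly.

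\subsection{Contributions}
We show that the linearization, which is an auxiliary step for the grid in~\cite{QL}, makes all the other stages unnecessary once it is carried out for the whole system. The vector field takes its values in a fixed subspace, and a short computation shows that the Jacobian is Hurwitz on that subspace. Since the velocity of a solution always lies there, it decays exponentially near the equilibrium.

This proves \cite[Thm.~5]{QL} in both modes, for a full neighborhood of initial conditions and with an exponential rate. The hypotheses are those of~\cite{QL}, in particular positive damping, a conventional source in each heating area, and equilibrium angles in $(-\pi/2,\pi/2)$. An area may also be attached at several buses, subject to Assumption~\ref{as:ratio} in the converter-linked mode. The proof does not rely on any result of the papers above.

Sections~\ref{sec:prelim} and~\ref{sec:model} set up the model, and Section~\ref{sec:stab} states the theorem. Sections~\ref{sec:share} and~\ref{sec:general} contain supplements on power sharing and on higher-order generation dynamics. Proofs are collected in the Appendix, with that of the theorem in Appendix~\ref{app:main}.

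\section{Preliminaries}\label{sec:prelim}
The power network is a directed graph with buses $N_e$ and lossless lines $E_e$. Its incidence matrix $R$ is defined by $(R^T\omega)_{ij}=\omega_i-\omega_j$. Generators are located at the buses in $N_e^G$, and heat pumps at the buses in $H_e$.

There are finitely many heating areas, and each pump feeds one of them. As in~\cite{QL}, the index of the area is suppressed: a formula involving thermal quantities holds in every area. An area is a connected directed graph with nodes $N_h$ and edges $E_h$. Edge $j$ carries a constant flow $q_j>0$ from node $o(j)$ to node $d(j)$, and inflow equals outflow at every node. The area has a nonempty set $E_h^G$ of edges with conventional heat sources. We write $H\subseteq H_e$ for the nonempty set of its pump buses, and $k_j$ for the edge heated by pump $j\in H$. Further notation is listed in Appendix~\ref{app:def}.

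\section{Model Formulation}\label{sec:model}
This section restates the model of \cite[Sec.~III]{QL}.

\subsection{Electric power system}
The swing equations are
\begin{subequations}\label{eq:grid}
\begin{align}
M\dot\omega&=p^G-p^P-p^L-D\omega-RB\sin\eta,\label{eq:swing}\\
\dot\eta&=R^T\omega,\label{eq:angle}
\end{align}
\end{subequations}
where $M,D,B$ are diagonal, $M_j\ge0$ and $B_{ij}>0$. We have $D_j>0$ at all buses other than the converter buses of Mode~2 below. Entries of $p^G,p^P,h^G,h^P$ are zero where there is no corresponding device.

\subsection{Heating system}
The vector $T$ of edge and node temperatures of an area satisfies
\begin{equation}\label{eq:heat}
V\dot T=-A_hT+\col(h^G+h^P-h^L,\,0).
\end{equation}
Here $V$ is the diagonal matrix of the positive edge and node volumes, and
\begin{align*}
(A_hT)_j&=q_j(T_j-T_{o(j)}), && j\in E_h,\\
(A_hT)_k&=\textstyle\sum_{j:\,d(j)=k}q_j(T_k-T_j), && k\in N_h.
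\end{align*}
We need two known properties of $A_h$~\cite{Machado}. These are $\one^TA_h=0$ and, for complex $T$,
\begin{equation}\label{eq:mix}
2\re T^\dagger A_hT=\sum_{j\in E_h}q_j\big(|T_j-T_{o(j)}|^2+|T_j-T_{d(j)}|^2\big).
\end{equation}
To check them, note that conservation of flow gives $\sum_jq_j(u_{d(j)}-u_{o(j)})=0$ for every function $u$ on the nodes. For $u_k=T_k$ this sum is $\one^TA_hT$. For $u_k=|T_k|^2$ it is the difference between the two sides of~\eqref{eq:mix}.

\subsection{Generation control}
Let $\mathcal V=\one^TV\one$ and $\bar T=\one^TVT/\mathcal V$. The sources follow
\begin{subequations}\label{eq:control}
\begin{align}
\tau_{e,j}\dot p^G_j&=-p^G_j-\omega_j/Q_{e,j}, && j\in N_e^G,\\
\tau_{h,j}\dot h^G_j&=-h^G_j-\bar T/Q_{h,j}, && j\in E_h^G,
\end{align}
\end{subequations}
with positive time constants and cost coefficients.

\subsection{Heat pump}
Each pump converts power to heat according to
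\begin{equation}\label{eq:cop}
h^P_{k_j}=C_jp^P_j,\qquad C_j>0,\quad j\in H_e.
\end{equation}
\begin{itemize}
\item \textbf{Mode 1:} Frequency-dependent load. The consumption is
\begin{equation}\label{eq:m1}
p^P_j=a_j\omega_j,\qquad a_j>0,\quad j\in H_e.
\end{equation}
\item \textbf{Mode 2:} Converter-linked load. Each $j\in H_e$ is a separate converter bus, with $M_j=D_j=p^G_j=p^L_j=0$. Row $j$ of~\eqref{eq:swing} then determines $p^P_j$, and the converter imposes
\begin{equation}\label{eq:m2}
\omega_j=m_j\bar T,\qquad m_j>0,\quad j\in H.
\end{equation}
\end{itemize}

\begin{assum}\label{as:ratio}
In Mode 2, each area has a constant $\alpha>0$ such that $m_j=\alpha C_j$ for all $j\in H$.
\end{assum}

\begin{rem}[Several pumps in one area]
Assumption~\ref{as:ratio} does not restrict the setting of~\cite{QL}. There each area is attached at a single bus \cite[Sec.~II]{QL}, and $\alpha$ is the weight of the thermal terms in the Lyapunov function. The assumption also holds in~\cite{QLconf}, where all pumps have the same coefficients. Appendix~\ref{app:example} shows that unequal ratios within an area can cause instability.
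\end{rem}

\section{Stability of the Combined Heat and Power Network}\label{sec:stab}
Let $x\in\mathbb R^n$ collect $\eta$, the outputs of the generators and conventional sources, the temperatures, and those $\omega_j$ for which $M_j>0$. The other variables are explicit smooth functions of $x$. At a converter bus they are given by \eqref{eq:swing} and \eqref{eq:m2}. At any other bus with $M_j=0$, we solve \eqref{eq:swing} for $\omega_j$, dividing by $D_j$ or by $D_j+a_j$. In either mode the model is thus a smooth differential equation $\dot x=f(x)$.

\begin{assum}\label{as:eq}
The point $x^*$ is an equilibrium, and $|\eta^*_{ij}|<\pi/2$ on every line.
\end{assum}

\begin{thm}[Stability]\label{thm:main}
Let the network \eqref{eq:grid}, \eqref{eq:heat}, \eqref{eq:control}, \eqref{eq:cop} operate in Mode~1, or in Mode~2 under Assumption~\ref{as:ratio}, and let $x^*$ satisfy Assumption~\ref{as:eq}. Then $x^*$ is Lyapunov stable, and it has an open neighborhood from which every solution exists for all $t\ge0$ and converges exponentially to an equilibrium.
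\end{thm}

Both modes are proved together in Appendix~\ref{app:main}. The limit can differ from $x^*$, because \eqref{eq:angle} conserves the signed sum of the angles around each cycle.

\section{Power Sharing in the Combined Heat and Power Network}\label{sec:share}
For completeness we include the optimality properties of the limit, which are \cite[Prop.~6 and Thm.~7]{QL}. Put $p^U_j=D_j\omega_j$ at the buses with $D_j>0$, and define the costs
\begin{gather*}
F_e=\tfrac12\textstyle\sum_jQ_{e,j}(p^G_j)^2+\tfrac12\sum_j(p^U_j)^2/D_j,\\
F_p=\tfrac12\textstyle\sum_j(p^P_j)^2/a_j,\qquad
F_h=\tfrac12\sum_jQ_{h,j}(h^G_j)^2.
\end{gather*}
The balance constraints for the grid and for each area are
\begin{subequations}\label{eq:bal}
\begin{align}
\one^Tp^G-\one^Tp^U&=\one^Tp^L+\one^Tp^P,\label{eq:bale}\\
\one^Th^G&=\one^Th^L-\textstyle\sum_{j\in H}C_jp^P_j.\label{eq:balh}
\end{align}
\end{subequations}

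\begin{prop}[Optimality]\label{prop:opt}
If the power network is connected, then the following hold at every equilibrium.
\begin{itemize}
\item In Mode 1, $(p^G,p^U,p^P)$ minimizes $F_e+F_p$ subject to \eqref{eq:bale}. With this $p^P$ fixed, $h^G$ minimizes $F_h$ subject to \eqref{eq:balh}.
\item In Mode 2, under Assumption~\ref{as:ratio}, $(p^G,p^U,p^P,h^G)$ minimizes $F_e+\sum_{\rm areas}\alpha F_h$ subject to \eqref{eq:bal}.
\end{itemize}
\end{prop}

The proof, in Appendix~\ref{app:opt}, is the first-order optimality argument of~\cite{QL} written without multipliers.

\section{General Generation Dynamics}\label{sec:general}
The proof of Theorem~\ref{thm:main} uses little about \eqref{eq:control}. Suppose that each source is instead a system
\begin{equation}\label{eq:unit}
\dot\xi=\varphi(\xi,u),\qquad y=-g(\xi,u),
\end{equation}
where $\varphi,g$ are continuously differentiable and $(u,y)$ is $(\omega_j,p^G_j)$ or $(\bar T,h^G_j)$. With partial derivatives evaluated at the equilibrium, put $G(s)=g_\xi(sI-\varphi_\xi)^{-1}\varphi_u+g_u$.

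\begin{cor}[Stability]\label{cor:general}
Suppose that $M_j>0$ at the generator buses and that, for every source, $\varphi_\xi$ is Hurwitz and $\re G(s)>0$ whenever $\re s\ge0$. Then Theorem~\ref{thm:main} holds with \eqref{eq:unit} in place of \eqref{eq:control}.
\end{cor}

The proof is in Appendix~\ref{app:general}. This does not replace the separate extension in \cite[Cor.~9]{QL}, which allows passive sources that are only Lipschitz or have a degenerate linearization.

\section{Conclusion}
We have derived the local stability theorem of Qin and Lestas from one eigenvector computation and one integration. The two pump modes fit the same argument because, in both, the pumps contribute a term with nonnegative real part to the linearized power balance. Energy functions remain useful for nonsmooth sources and for explicit estimates of the region of attraction, which we have not considered.

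\section{Appendix}

\subsection{Mathematical Definitions}\label{app:def}
We write $\one$ for a vector of ones, $\col$ for stacking vectors, $z^\dagger$ for the conjugate transpose, and $f'(x)$ for the Jacobian. The sine acts entrywise. The complex span of a real subspace $W$ is $W_{\mathbb C}$. A linear map is Hurwitz if all its eigenvalues have negative real part.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
In Mode 1, let $\Omega=\mathbb R^{N_e}$. In Mode 2, let $\Omega$ consist of the vectors in $\mathbb R^{N_e}$ whose restriction to the pump buses $H$ of each area is a multiple of $(C_j)_{j\in H}$. In both cases $\omega\in\Omega$ at every state. By \eqref{eq:angle}, $f$ therefore takes its values in the subspace
\[
W=\{x:\ \eta\in R^T\Omega\},
\]
and so does the linear map $J=f'(x^*)$.

\medskip
\noindent\textbf{Step 1: $J$ is Hurwitz on $W$.}
Let $Jz=sz$ with $z\in W_{\mathbb C}$ and $\re s\ge0$. We show that $z=0$. In this step, $\eta,\omega,T,\dots$ denote the first-order variations of the model variables in the direction $z$. They satisfy the model equations with the loads removed, $d/dt$ replaced by $s$, and $B\sin\eta$ replaced by $K\eta$. The matrix $K=\diag(B_{ij}\cos\eta^*_{ij})$ is positive definite by Assumption~\ref{as:eq}.

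By \eqref{eq:control}, $p^G_j=-G_{e,j}\omega_j$ and $h^G_j=-G_{h,j}\bar T$, where each gain has the form $1/(Q(1+\tau s))$ and so has positive real part. Set $G_{e,j}=0$ for $j\notin N_e^G$, and
\[
Y=sM+D+\diag(G_{e,j}),\qquad Z=s\mathcal V+\textstyle\sum_{j\in E_h^G}G_{h,j}.
\]
Then $\re Y_{jj}\ge D_j$ and $\re Z>0$. Equation \eqref{eq:swing} and the sum of the rows of \eqref{eq:heat} become
\begin{align}
Y\omega+p^P+RK\eta&=0,\label{eq:L1}\\
\textstyle\sum_{j\in H}C_jp^P_j&=Z\bar T.\label{eq:L2}
\end{align}

\emph{Frequencies.} Multiply \eqref{eq:L1} by $\omega^\dagger$ and use $R^T\omega=s\eta$:
\begin{equation}\label{eq:key}
\re(\omega^\dagger Y\omega)+\re(\omega^\dagger p^P)+(\re s)\,\eta^\dagger K\eta=0.
\end{equation}
By \eqref{eq:m1}, or by $\omega_j=\alpha C_j\bar T$ and \eqref{eq:L2},
\[
\omega^\dagger p^P=
\begin{cases}
\sum_{j\in H_e}a_j|\omega_j|^2&\text{in Mode 1},\\[2pt]
\sum_{\rm areas}\alpha Z|\bar T|^2&\text{in Mode 2}.
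\end{cases}
\]
The three terms of \eqref{eq:key} are thus nonnegative, so all vanish. The first gives $\omega_j=0$ wherever $D_j>0$. In Mode~1 this means $\omega=0$, so $p^P=0$, and $\bar T=0$ by \eqref{eq:L2}. In Mode~2 the second term gives $\bar T=0$, so $\omega$ also vanishes at the converter buses. In both modes, $\omega$, $\bar T$, $p^G$ and $h^G$ are zero.

\emph{Angles.} Since $z\in W_{\mathbb C}$, we have $\eta=R^T\theta$ for some $\theta\in\Omega_{\mathbb C}$. Moreover $\theta^\dagger p^P=0$: in Mode~1 because $p^P=0$, and in Mode~2 by \eqref{eq:L2} and the definition of $\Omega$. Multiplying \eqref{eq:L1} by $\theta^\dagger$ gives $\eta^\dagger K\eta=0$. Hence $\eta=0$, and $p^P=0$ by \eqref{eq:L1}.

\emph{Temperatures.} Now \eqref{eq:heat} reads $(sV+A_h)T=0$, so $\re T^\dagger A_hT=-(\re s)\,T^\dagger VT\le0$. By \eqref{eq:mix}, $T$ is constant on the connected area. Its average is zero, so $T=0$. Thus $z=0$.

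\medskip
\noindent\textbf{Step 2: The velocity decays.}
By Step 1, the formula
\[
\langle u,w\rangle=\int_0^\infty(e^{Jt}u)^Te^{Jt}w\,dt
\]
defines an inner product on $W$, with $2\langle w,Jw\rangle=-w^Tw$. Extend it to an inner product on $\mathbb R^n$, with norm $\|\cdot\|$. By continuity of $f'$, there are $\gamma,r>0$ such that
\[
\langle w,f'(x)w\rangle\le-\gamma\|w\|^2\quad\text{for }w\in W,\ \|x-x^*\|\le r.
\]
Consider a solution starting in the open neighborhood
\[
U=\{x:\ \|x-x^*\|+\|f(x)\|/\gamma<r\}
\]
of $x^*$. Its velocity $v=f(x)$ lies in $W$ and satisfies $\dot v=f'(x)v$. As long as $\|x-x^*\|\le r$, we therefore have $\frac{d}{dt}\|v\|^2\le-2\gamma\|v\|^2$, so that
\begin{equation}\label{eq:decay}
\|v(t)\|\le e^{-\gamma t}\|v(0)\|.
\end{equation}
Integration gives
\[
\|x(t)-x^*\|\le\|x(0)-x^*\|+\|v(0)\|/\gamma<r.
\]
The solution thus never reaches the boundary of the ball, and it exists and satisfies \eqref{eq:decay} for all $t\ge0$. Since $v$ is integrable, $x(t)$ has a limit $x_\infty$, with
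\[
\|x(t)-x_\infty\|\le e^{-\gamma t}\|v(0)\|/\gamma
\]
and $f(x_\infty)=\lim v(t)=0$. Finally, $r$ can be taken arbitrarily small, so $x^*$ is Lyapunov stable. \qed

\subsection{Proof of Proposition~\ref{prop:opt}}\label{app:opt}
At an equilibrium $R^T\omega=0$, so all buses have the same frequency $\omega^*$. Summing the rows of \eqref{eq:swing} and of \eqref{eq:heat} gives \eqref{eq:bal}. The partial derivatives of $F_e$ in $p^G_j$ and $p^U_j$ are $-\omega^*$ and $\omega^*$, and those of $F_h$ are $-\bar T^*$. Along a displacement $\delta$ that preserves the relevant constraint, the first-order changes are therefore
\[
\delta F_e=-\omega^*\one^T\delta p^P,\qquad
\delta F_h=\bar T^*\textstyle\sum_{j\in H}C_j\,\delta p^P_j.
\]
In Mode 1, $\delta F_p=\omega^*\one^T\delta p^P$ cancels $\delta F_e$, and $\delta F_h=0$ when $p^P$ is fixed. In Mode 2, $\alpha C_j\bar T^*=\omega^*$ gives $\delta F_e+\sum_{\rm areas}\alpha\,\delta F_h=0$. The costs are convex and the constraints affine, so these stationary points are minimizers. \qed

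\subsection{Proof of Corollary~\ref{cor:general}}\label{app:general}
Replace the source outputs in $x$ by the states $\xi$. Since $M_j>0$ at generator buses, the model is again an equation $\dot x=f(x)$, with $f$ continuously differentiable and taking values in $W$. In Step~1, each source satisfies $\xi=(sI-\varphi_\xi)^{-1}\varphi_uu$ and $y=-G(s)u$. The gains again have positive real part, and $u=0$ forces $\xi=0$. The rest of the proof is unchanged. \qed

\subsection{Instability without Assumption~\ref{as:ratio}}\label{app:example}
Take one area with converter buses $1,2$, where $(m_1,m_2)=(1,2)$ and $(C_1,C_2)=(2,1)$. Add a generator bus $3$ and lines $(1,2)$, $(1,3)$ of unit susceptance. With zero loads, $x^*=0$ satisfies Assumption~\ref{as:eq}. For real $s>0$, put $\beta=1/(1+sY_{33})$ and $\theta=(1,2,\beta)^T$, and let
\[
\eta=R^T\theta,\quad\omega=s\theta,\quad\bar T=s,\quad p^P=(\beta,-1,0)^T.
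\]
Then $s\eta=R^T\omega$, \eqref{eq:m2} and \eqref{eq:L1} hold, while \eqref{eq:L2} reads $sZ+1-2\beta=0$. The left side tends to $-1$ as $s\to0$ and to $+\infty$ as $s\to\infty$, so it has a root $s>0$. For this root define $p^G,h^G$ as in Step~1, and let $T=(sV+A_h)^{-1}\col(h^G+h^P,0)$. The inverse exists by \eqref{eq:mix}, and $T$ has average $s$ by \eqref{eq:L2}. This gives an eigenvector of $J$ with a positive eigenvalue, so $x^*$ is unstable.

\end{document}
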